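\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Exp}[1]{{\rm E}[#1]}
\newcommand{\tr}{\operatorname{trace}}

\title{Elementary Proofs for the Kronecker-core Decomposition and Core Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker-core decomposition splits the covariance of a random matrix into a separable part and a core. Hoff, McCormack and Zhang showed that this decomposition is a homeomorphism, and that empirical Bayes shrinkage of the core gives a consistent covariance estimator. In this article we give short, self-contained proofs of both results. A single trace identity shows that the separable part is unique and continuous, with no appeal to Riemannian geometry or to the theory of the separable maximum likelihood estimator. A single bound on the derivative of the marginal likelihood replaces the asymptotic analysis in the consistency proof. The bound also shows that the shrinkage weight is $O_p(1/n)$ when the population covariance is not separable.
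\end{abstract}

\section{Introduction}

The covariance $\Sigma$ of a random $p_1\times p_2$ matrix is often modeled as separable, that is, as the Kronecker product of a column covariance and a row covariance. To allow for departures from this model, \citet{hmz} wrote an arbitrary $\Sigma$ as $K^{1/2}CK^{1/2}$, with $K$ separable and $C$ a ``core'' whose average row and column covariances are identity matrices. Their main structural result, their Proposition 5, is that $\Sigma\mapsto(K,C)$ is a homeomorphism. Their main statistical result, their Proposition 6, is the consistency of an estimator that shrinks the sample core by a data-dependent amount.

The original proof of the first result draws on several sources. Existence and uniqueness of $K$ are taken from the likelihood theory of \citet{srivastava}. This theory is connected to the equations defining $K$ by geodesic convexity \citep{wiesel,rapcsak}. Continuity is then proved separately, using eigenvalue bounds and a subsequence argument in the affine invariant metric. The proof of the second result rescales the marginal likelihood, expands it by Stirling's formula, proves uniform convergence to a limiting objective, and transfers a monotonicity property of the limit to the maximizers.

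Other work bears on the first result. Existence and uniqueness of $K$ amount to the operator Sinkhorn theorem for positive definite matrices \citep{gurvits,idel}. They can be approached through contraction in Hilbert's projective metric \citep{georgiou,soma} or through the Kempf--Ness theorem \citep{amendola}. \citet{parshakova} use strict geodesic convexity to obtain uniqueness in a recent instance of the same problem. \citet{sung} strengthens the homeomorphism to a diffeomorphism. Closest to our argument are the stability estimates of \citet{soh} for operator scaling, and those of \citet{franks}, who use strong geodesic convexity on a ball to bound the distance to an optimizer by the size of a gradient. We know of no proof of the second result other than the original one.

In this article we prove both results, under their original hypotheses, from two explicit inequalities. Apart from calculus and linear algebra, we use only the continuous mapping theorem and the series for the trigamma function. In the next section we describe cores by a linear condition and obtain an inequality that gives uniqueness and continuity together. In Section 3 we give a deterministic bound on the shrinkage weight, from which consistency follows for separable and non-separable $\Sigma$ alike. Section 4 discusses the scope of the arguments. All proofs are in the appendix.

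\section{Kronecker covariances and their cores}

\subsection{A linear description of cores}

Let $p=p_1p_2$, and let $\mathcal S_p^+$ be the set of positive definite $p\times p$ matrices. Write $\mathcal S^+_{p_1,p_2}$ for the set of products $\Sigma_2\otimes\Sigma_1$ with $\Sigma_i\in\mathcal S_{p_i}^+$, and $GL_{p_1,p_2}$ for the group of products $H_2\otimes H_1$ with $H_i$ nonsingular of order $p_i$. Throughout, $|A|$ is the determinant of a matrix $A$, $\|A\|$ is its Frobenius norm and $A^{1/2}$ is its symmetric square root.

\begin{definition}
Let $Y$ be a mean-zero random $p_1\times p_2$ matrix whose vectorization has covariance $\Sigma\in\mathcal S_p^+$. A \emph{Kronecker covariance} of $\Sigma$ is a product $\Sigma_2\otimes\Sigma_1$ of positive definite matrices such that
\begin{equation}\label{eqn:kron}
\Sigma_1=\Exp{Y\Sigma_2^{-1}Y^\top}/p_2,\qquad
\Sigma_2=\Exp{Y^\top\Sigma_1^{-1}Y}/p_1 .
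\end{equation}
\end{definition}

This is the definition of \citet{hmz}, but we do not yet assume that such a product exists or is unique. We will work in the linear space
\[
\mathcal L=\{X_2\otimes I_{p_1}+I_{p_2}\otimes X_1 : X_i\in\mathbb R^{p_i\times p_i}\text{ symmetric}\}.
\]
The two summands commute, so the exponential of their sum is $e^{X_2}\otimes e^{X_1}$. This gives the familiar fact that $\mathcal L$ is the set of matrix logarithms of elements of $\mathcal S^+_{p_1,p_2}$.

\begin{definition}
A matrix $C\in\mathcal S_p^+$ is a \emph{core} if
\begin{equation}\label{eqn:core}
\tr(CX)=\tr(X)\quad\text{for all }X\in\mathcal L .
\end{equation}
The set of cores is denoted by $\mathcal C^+_{p_1,p_2}$.
\end{definition}

Taking $X=I_p$ shows that every core has trace $p$. The two definitions are related by a change of variables:

\begin{proposition}\label{prop:whiten}
Let $\Sigma\in\mathcal S_p^+$ and $H\in GL_{p_1,p_2}$. Then $HH^\top$ is a Kronecker covariance of $\Sigma$ if and only if $H^{-1}\Sigma H^{-\top}$ is a core.
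\end{proposition}

With $H=I_p$, this says that the cores are the matrices having $I_p$ as a Kronecker covariance. Thus $\mathcal C^+_{p_1,p_2}$ is the same set as in \citet{hmz}.

\subsection{Stability and the decomposition}

Any two cores have the same inner product with each $X\in\mathcal L$. To compare two Kronecker covariances, we use this fact for just one $X$, the logarithm of their ratio. The result is our first inequality:

\begin{proposition}\label{prop:stable}
Let $K$ and $K'$ be any Kronecker covariances of $\Sigma,\Sigma'\in\mathcal S_p^+$ respectively, and put
\[
C=K^{-1/2}\Sigma K^{-1/2},\quad
T=K^{-1/2}\Sigma'K^{-1/2},\quad
X=\log(K^{-1/2}K'K^{-1/2}).
\]
Then
\begin{equation}\label{eqn:stable}
\frac{\|X\|}{1+\|X\|}\le\frac{\|T-C\|}{\lambda_{\min}(T)} .
\end{equation}
\end{proposition}

Setting $\Sigma'=\Sigma$ gives uniqueness, and letting $\Sigma'\to\Sigma$ gives continuity. For existence we use the standard device of minimizing the normal negative log-likelihood
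\[
d(K:\Sigma)=\log|K|+\tr(K^{-1}\Sigma)
\]
over separable $K$. The lower bound on $d$ that we need for this also appears in \citet{hmz}, as part of their continuity proof.

To state the decomposition, fix a continuous map $h:\mathcal S^+_{p_1,p_2}\to GL_{p_1,p_2}$ with $h(K)h(K)^\top=K$, such as the symmetric or the Cholesky square root.

\begin{proposition}[{\citealp[Proposition 5]{hmz}}]\label{prop:kcd}
Every $\Sigma\in\mathcal S_p^+$ has exactly one Kronecker covariance $k(\Sigma)$. Let $c(\Sigma)=H^{-1}\Sigma H^{-\top}$, where $H=h(k(\Sigma))$. Then $f=(k,c)$ is a homeomorphism from $\mathcal S_p^+$ onto $\mathcal S^+_{p_1,p_2}\times\mathcal C^+_{p_1,p_2}$, and its inverse is $g(K,C)=h(K)Ch(K)^\top$.
\end{proposition}

The proof shows that $d(\cdot:\Sigma)$ has a minimizer over $\mathcal S^+_{p_1,p_2}$ and that every minimizer equals $k(\Sigma)$. Existence and uniqueness of the separable maximum likelihood estimator, for a positive definite sample covariance, are therefore consequences of the argument.

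\section{Shrinkage of the core}

\subsection{A bound on the empirical Bayes weight}

Given $S\in\mathcal S_p^+$ and $n>0$, let $\hat K=k(S)$ and $\hat C=c(S)$. The core shrinkage estimator of \citet{hmz} is
\[
\hat\Sigma=(1-\hat w)S+\hat w\hat K .
\]
Its weight is chosen by maximizing, over the degrees of freedom $\nu>p+1$ of an inverse-Wishart prior, the marginal likelihood
\begin{equation}\label{eqn:L}
L(\nu)=\frac{\Gamma_p((\nu+n)/2)}{\Gamma_p(\nu/2)}\,
w^{\nu p/2}(1-w)^{np/2}\,|(1-w)\hat C+wI_p|^{-(\nu+n)/2}.
\end{equation}
Here $w=w(\nu)=(\nu-p-1)/(n+\nu-p-1)$, and $\Gamma_p(a)$ is a constant multiple of $\prod_{j=1}^p\Gamma(a+(1-j)/2)$.

We allow $\hat w\in[0,1]$ to be any limit of weights $w(\nu_i)$ along a sequence with $L(\nu_i)\to\sup L$. Such a limit always exists. This convention covers $\hat w=w(\hat\nu)$ for every maximizer $\hat\nu$, as well as the case $\hat w=1$ in which the supremum is approached as $\nu\to\infty$.

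To bound $\hat w$, it is enough to find where $L$ is decreasing. Our second inequality does this for every $n$:

\begin{proposition}\label{prop:weight}
For all $S\in\mathcal S_p^+$, $n>0$ and $\nu>p+1$,
\begin{equation}\label{eqn:score}
2\,\frac{d}{d\nu}\log L(\nu)\le(1-w)^2
\left\{\frac{p(p+1)}{nw}-\frac{\|\hat C-I_p\|^2}{2p^2}\right\}.
\end{equation}
Consequently,
\begin{equation}\label{eqn:weight}
\hat w\,\|\hat C-I_p\|^2\le 2p^3(p+1)/n .
\end{equation}
\end{proposition}

\subsection{Consistency and rates}

By (\ref{eqn:weight}), when $n$ is large the weight can be appreciable only if $\hat C$ is near the identity, and in that case shrinkage hardly moves $S$. So $\hat\Sigma$ stays close to $S$ whether or not $\Sigma$ is separable.

Now let $S$ be any random symmetric matrix, indexed by $n$, that converges in probability to $\Sigma\in\mathcal S_p^+$. As in the original result, no sampling model is assumed. The probability that $S$ is positive definite tends to one, so it does not matter how $\hat w$ and $\hat\Sigma$ are defined when it is not.

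\begin{proposition}\label{prop:consistency}
Suppose that $S\stackrel{p}{\to}\Sigma\in\mathcal S_p^+$ as $n\to\infty$. Then
\begin{enumerate}
\item $\hat\Sigma-S=O_p(n^{-1/2})$, and so $\hat\Sigma\stackrel{p}{\to}\Sigma$;
\item if $\Sigma\notin\mathcal S^+_{p_1,p_2}$ then $\hat w=O_p(n^{-1})$, and so $\hat w\stackrel{p}{\to}0$.
\end{enumerate}
\end{proposition}

The two convergence statements make up Proposition 6 of \citet{hmz}. The rates are additional.

\section{Discussion}

The inequalities (\ref{eqn:stable}) and (\ref{eqn:weight}) give somewhat more than the limiting arguments they replace. The first is an explicit modulus of continuity for $k$. The second implies that $\hat\Sigma-S=\hat w(\hat K-S)=O_p(n^{-1})$ for non-separable $\Sigma$. In that case any limiting distribution of $\sqrt n(S-\Sigma)$ is shared by $\sqrt n(\hat\Sigma-\Sigma)$.

The proof of Proposition \ref{prop:weight} uses only that $\hat C$ is positive definite with trace $p$. It therefore applies to any positive definite shrinkage target $\hat K$ with $\tr(\hat K^{-1}S)=p$, such as the diagonal of $S$.

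We have treated positive definite matrices of fixed dimension, and have not tried to optimize the dependence on $p$. Inequality (\ref{eqn:stable}) gives no information at singular matrices, where a Kronecker covariance may fail to exist. For that setting, and for the differential geometry of the decomposition, see \citet{sung}.

\appendix

\section*{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:whiten}]
Write $H=H_2\otimes H_1$. The positive definite factors of $HH^\top$ are unique up to the rescaling $(a\Sigma_1,\Sigma_2/a)$, which does not affect (\ref{eqn:kron}), so we may take $\Sigma_i=H_iH_i^\top$. The vectorization of $Z=H_1^{-1}YH_2^{-\top}$ has covariance $C=H^{-1}\Sigma H^{-\top}$, and (\ref{eqn:kron}) is equivalent to
\[
\Exp{ZZ^\top}=p_2I_{p_1},\qquad \Exp{Z^\top Z}=p_1I_{p_2}.
\]
These equations are in turn equivalent to (\ref{eqn:core}), because for $X=X_2\otimes I_{p_1}+I_{p_2}\otimes X_1$,
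\[
\tr(CX)-\tr(X)=\tr\{X_1(\Exp{ZZ^\top}-p_2I_{p_1})\}
+\tr\{X_2(\Exp{Z^\top Z}-p_1I_{p_2})\}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
The matrix $e^X$ is separable, so $X\in\mathcal L$. Apply Proposition \ref{prop:whiten} to $\Sigma$ with $H=K^{1/2}$, and to $\Sigma'$ with $H=K^{1/2}e^{X/2}$. This shows that $C$ and $e^{-X/2}Te^{-X/2}$ are both cores. By (\ref{eqn:core}),
\[
\tr(TXe^{-X})=\tr(X)=\tr(CX),
\]
and subtracting from $\tr(TX)$ gives
\begin{equation}\label{eqn:identity}
\tr\{TX(I_p-e^{-X})\}=\tr\{(T-C)X\}.
\end{equation}
For real $x$, the inequality $e^{|x|}\ge1+|x|$ gives $x(1-e^{-x})\ge x^2/(1+|x|)$. Applying this to the eigenvalues of $X$ shows that $X(I_p-e^{-X})$ is positive semidefinite, with trace at least $\|X\|^2/(1+\|X\|)$. Hence (\ref{eqn:identity}) and the Cauchy--Schwarz inequality yield
\[
\lambda_{\min}(T)\,\frac{\|X\|^2}{1+\|X\|}\le\|T-C\|\,\|X\|,
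\]
which implies (\ref{eqn:stable}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kcd}]
We begin with existence. If $X\in\mathcal L$ has eigenvalues $x_1,\ldots,x_p$, then
\[
d(e^X:\Sigma)\ge\sum_{j=1}^p\{x_j+\lambda_{\min}(\Sigma)e^{-x_j}\}.
\]
Each summand is bounded below and tends to infinity with $|x_j|$. The continuous function $X\mapsto d(e^X:\Sigma)$ thus attains its minimum on $\mathcal L$, and so $d(\cdot:\Sigma)$ has a minimizer $K$ in $\mathcal S^+_{p_1,p_2}$. Put $C=K^{-1/2}\Sigma K^{-1/2}$. For any $X\in\mathcal L$ the matrices $K^{1/2}e^{tX}K^{1/2}$ are separable, so
\[
d(K^{1/2}e^{tX}K^{1/2}:\Sigma)=\log|K|+t\tr(X)+\tr(e^{-tX}C)
\]
has derivative zero at $t=0$. This is (\ref{eqn:core}). By Proposition \ref{prop:whiten}, $K$ is a Kronecker covariance of $\Sigma$.

Next apply Proposition \ref{prop:stable} with $\Sigma$ and $K$ fixed. If $\Sigma'=\Sigma$ then $T=C$, so $X=0$ and $K'=K$. Thus $k$ is well defined. If $\Sigma'\to\Sigma$ then $T\to C$ and $\lambda_{\min}(T)\to\lambda_{\min}(C)>0$, so $X\to0$ and $K'=K^{1/2}e^XK^{1/2}\to K$. Thus $k$ is continuous. Since $h$ is continuous, so are $c$ and $g$.

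Finally, Proposition \ref{prop:whiten} shows that $c(\Sigma)$ is a core, and clearly $g(f(\Sigma))=\Sigma$. For separable $K$ and a core $C$, the same proposition gives $k(g(K,C))=K$, and hence $f(g(K,C))=(K,C)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weight}]
Let $c_1,\ldots,c_p$ be the eigenvalues of $\hat C$, and put
\[
m=\nu-p-1,\qquad t_j=\frac{\nu+1-j}{2},\qquad
\lambda_j=w+(1-w)c_j=\frac{m+nc_j}{m+n}.
\]
The $\lambda_j$ are positive and sum to $p$, since $\tr(\hat C)=p$. Up to a term that does not depend on $\nu$, (\ref{eqn:L}) gives
\[
2\log L=\sum_{j=1}^p\left\{2\log\frac{\Gamma(t_j+n/2)}{\Gamma(t_j)}
+\nu\log m-(\nu+n)\log(m+nc_j)\right\}.
\]
With $\psi=\Gamma'/\Gamma$, the derivative in $\nu$ is
\[
2(\log L)'=\sum_{j=1}^p\left\{\bigl[\psi(t_j+n/2)-\psi(t_j)+\log w\bigr]
-\log\lambda_j+\frac{\nu}{m}-\frac{\nu+n}{(m+n)\lambda_j}\right\}.
\]

The term in square brackets is at most zero. Indeed, for $t>1$ the series $\psi'(t)=\sum_{i\ge0}(t+i)^{-2}$ is at most $\int_{t-1}^\infty x^{-2}\,dx=1/(t-1)$. As $t_j-1\ge m/2$, integration gives
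\[
\psi(t_j+n/2)-\psi(t_j)\le\log(1+n/m)=-\log w .
\]
Dropping the bracket and substituting $\nu=m+p+1$, we obtain
\begin{equation}\label{eqn:two}
2(\log L)'\le(p+1)\sum_{j=1}^p\left\{\frac1m-\frac1{(m+n)\lambda_j}\right\}
-\sum_{j=1}^p\left\{\log\lambda_j+\frac1{\lambda_j}-1\right\}.
\end{equation}
Because $\sum_j1/\lambda_j\ge\sum_j(2-\lambda_j)=p$, the first sum in (\ref{eqn:two}) is at most
\[
p\left(\frac1m-\frac1{m+n}\right)=\frac{p(1-w)^2}{nw}.
\]
Because $1$ and $\lambda_j$ both lie in $(0,p]$, the second sum is
\[
\sum_{j=1}^p\int_1^{\lambda_j}\frac{x-1}{x^2}\,dx
\ge\sum_{j=1}^p\frac{(\lambda_j-1)^2}{2p^2}
=\frac{(1-w)^2\|\hat C-I_p\|^2}{2p^2}.
\]
This proves (\ref{eqn:score}).

The bound (\ref{eqn:weight}) is trivial if $\hat C=I_p$. Otherwise put $w_0=2p^3(p+1)/(n\|\hat C-I_p\|^2)$. The weight $w$ increases with $\nu$, and by (\ref{eqn:score}) $L$ is strictly decreasing wherever $w>w_0$. The weights along a maximizing sequence therefore cannot converge to a value above $w_0$, and so $\hat w\le w_0$.
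\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:consistency}]
We work on the event that $S$ is positive definite. By Proposition \ref{prop:kcd} and the continuous mapping theorem, $\hat K\stackrel{p}{\to}k(\Sigma)$ and $\hat C\stackrel{p}{\to}c(\Sigma)$. Since $\hat\Sigma-S=\hat w\,h(\hat K)(I_p-\hat C)h(\hat K)^\top$ and $\hat w^2\le\hat w$, the bound (\ref{eqn:weight}) gives
\[
\|\hat\Sigma-S\|\le\lambda_{\max}(\hat K)\,\hat w\,\|\hat C-I_p\|
\le\lambda_{\max}(\hat K)\sqrt{2p^3(p+1)/n}.
\]
This proves item 1. If $\Sigma$ is not separable then $\Sigma\ne k(\Sigma)$, so $c(\Sigma)\ne I_p$. Hence $\|\hat C-I_p\|$ converges in probability to a positive constant, and item 2 follows from (\ref{eqn:weight}).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2021)]{amendola}
Am\'endola, C., K.~Kohn, P.~Reichenbach and A.~Seigal (2021).
Invariant theory and scaling algorithms for maximum likelihood estimation.
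\emph{SIAM Journal on Applied Algebra and Geometry} 5, 304--337. arXiv:2003.13662.

\bibitem[Franks et~al.(2021)]{franks}
Franks, C., R.~Oliveira, A.~Ramachandran and M.~Walter (2021).
Near optimal sample complexity for matrix and tensor normal models via geodesic convexity.
arXiv:2110.07583.

\bibitem[Georgiou and Pavon(2015)]{georgiou}
Georgiou, T.~T. and M.~Pavon (2015).
Positive contraction mappings for classical and quantum Schr\"odinger systems.
\emph{Journal of Mathematical Physics} 56, 033301.

\bibitem[Gurvits(2004)]{gurvits}
Gurvits, L. (2004).
Classical complexity and quantum entanglement.
\emph{Journal of Computer and System Sciences} 69, 448--484.

\bibitem[Hoff et~al.(2022)]{hmz}
Hoff, P., A.~McCormack and A.~R. Zhang (2022).
Core shrinkage covariance estimation for matrix-variate data.
arXiv:2207.12484.

\bibitem[Idel(2016)]{idel}
Idel, M. (2016).
A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps.
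arXiv:1609.06349.

\bibitem[Parshakova et~al.(2026)]{parshakova}
Parshakova, T., R.~M. Gower and P.~Orenstein (2026).
Stochastic optimization methods through statistical whitening.
arXiv:2610.24839.

\bibitem[Rapcs\'ak(1991)]{rapcsak}
Rapcs\'ak, T. (1991).
Geodesic convexity in nonlinear optimization.
\emph{Journal of Optimization Theory and Applications} 69, 169--183.

\bibitem[Soh and Chandrasekaran(2017)]{soh}
Soh, Y.~S. and V.~Chandrasekaran (2017).
Learning semidefinite regularizers.
arXiv:1701.01207.

\bibitem[Soma and Uschmajew(2024)]{soma}
Soma, T. and A.~Uschmajew (2024).
Accelerating operator Sinkhorn iteration with overrelaxation.
arXiv:2410.14104.

\bibitem[Srivastava et~al.(2008)]{srivastava}
Srivastava, M.~S., T.~von Rosen and D.~von Rosen (2008).
Models with a Kronecker product covariance structure: estimation and testing.
\emph{Mathematical Methods of Statistics} 17, 357--370.

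\bibitem[Sung(2025)]{sung}
Sung, B. (2025).
Covariance estimation for matrix-variate data via fixed-rank core covariance geometry.
arXiv:2512.01070.

\bibitem[Wiesel(2012)]{wiesel}
Wiesel, A. (2012).
Geodesic convexity and covariance estimation.
\emph{IEEE Transactions on Signal Processing} 60, 6182--6189.

\end{thebibliography}

\end{document}
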